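\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ht}{\widetilde{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}
\title{\normalsize\bfseries WHEN CAN THE LONG--MEMORY OPERATOR OF A FUNCTIONAL TIME SERIES BE ESTIMATED? A ONE--THIRD SMOOTHNESS THRESHOLD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The long--memory operator of a stationary functional sequence is studied when its spectral family and the short--memory factor of the spectral density operator are both unknown. Continuity of this factor at zero frequency does not identify the operator, while H\"older continuity of any order $\beta>0$ does. In infinite dimension, for operators with spectrum in $[l,L]$, a consistent estimator exists if and only if $\beta>(L-l)/3$. Otherwise, precisely the part of the spectrum above $L-2\beta$ can be resolved. That part is always recovered by the resolvent of a weighted integrated periodogram operator, with no bandwidth or truncation level to select.
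\end{abstract}

\section{Introduction}

Long range dependence (LRD) has been reported in sequences of curves from finance and demography (see \cite{LRS20}; \cite{SS24}). For a real--valued sequence it is summarized by the exponent $\alpha$ in the spectral density $\omega^{-\alpha}M_\omega$. Continuity and positivity of $M_\omega$ at zero suffice to define $\alpha$ and, for linear processes, to estimate it consistently \cite{Rob95}. Quantitative smoothness is needed only for rates and for uniform statements (cf.\ \cite{Pot02}).

For functional sequences the exponent becomes an operator. Limit theory for Hilbert--valued LRD sequences can be found in \cite{CR14}; \cite{Duk18}; \cite{DZ25}; \cite{DRZ26}. Ruiz--Medina \cite{RM19} characterizes LRD in the spectral domain through a self--adjoint long--memory operator $\A$ with spectrum in $(0,1)$. The operator is estimated there by minimum contrast, with a given spectral family and a symbol depending on finitely many parameters (see \cite{OR22} for manifolds). Durand and Roueff \cite{DR20} construct fractionally integrated ARMA processes whose memory operator need not commute with the ARMA part, and estimate their best predictor by parametric contrast methods.

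Unknown spectral subspaces have been estimated when a finite--dimensional structure is available. Chen and Hurvich \cite{CH06} recover the fractional cointegrating subspaces of a vector series from the eigenvectors of a narrow--band periodogram. Li, Robinson and Shang \cite{LRS20} estimate a finite--dimensional dominant subspace and its memory parameter. Seo and Shang \cite{SS24} separate finite--dimensional nonstationary and LRD components from a short--memory remainder. They leave further memory levels inside the LRD component for future work (Remark 3.4 there).

This paper asks what remains of the framework of \cite{RM19} when the spectral family is not given. Suppose only that the spectral density operator factorizes as
\begin{equation}\label{model}
\F_\omega=\omega^{-\A/2}\M_\omega\,\omega^{-\A/2},\qquad 0<\omega\le\pi,
\end{equation}
with $\M_\omega$ tending to an injective operator $\M_0$ as $\omega\to0$. \emph{Is $\A$ determined by the process, and can it be recovered from one long record?} The spectrum of $\A$ may be continuous, and all its spectral subspaces may have infinite dimension.

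The answer depends on the order $\beta$ in $\|\M_\omega-\M_0\|=O(\omega^\beta)$. Without a power rate, one process can have two different long--memory operators. With any $\beta>0$, the operator is identified. Nevertheless, over all operators with spectrum in $(0,1)$, \emph{a consistent estimator exists if and only if $\beta\ge1/3$}. Consistency is meant for each fixed process and each fixed test function, with no uniformity. No such threshold occurs in finite dimension.

The number three has the following origin. A direction of memory $L$ can carry a copy of a component of memory $b<L$, at a cost $\omega^{(L-b)/2}$ in $\M_\omega$. A direction of memory $b$ can contain a component of memory $l<b$, at a cost $\omega^{b-l}$. Both costs are $O(\omega^\beta)$ for some $b$ exactly when $L-l\ge3\beta$. We show that the two effects together defeat every estimator, and that there is no other obstruction.

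The paper is organized as follows. Section \ref{prem} contains the assumptions and two preliminary lemmas. Identification is settled in Section \ref{ident}, where two examples are also given. Theorem \ref{th1} in Section \ref{resolv} provides an explicit estimator of the spectral family. The threshold is established in Theorems \ref{th2} and \ref{th3} of Section \ref{thresh}. Section \ref{final} closes with some comments.

\section{Preliminaries}\label{prem}

Let $H$ be a real separable Hilbert space and $\Ht=H+iH$. Operators on $H$ are extended to $\Ht$ by linearity, and $x\otimes y=\ip{\cdot}{y}x$. The operator, nuclear and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The letter $\K$ stands for a constant that may change from line to line.

Let $\{X_t,\ t\in\mathbb Z\}$ be a strictly stationary zero--mean sequence in $H$, with $\EE\|X_0\|^2<\infty$ and covariance operators
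$$\R_u=\EE[X_{t+u}\otimes X_t]=\int_{-\pi}^{\pi}e^{iu\omega}\F_\omega\,d\omega .$$
Here $\F_{-\omega}$ is the complex conjugate of $\F_\omega$. The periodogram operator and the empirical covariance operators are
$$p^{(T)}_\omega=\frac1{2\pi T}\sum_{s,t=1}^Te^{-i\omega(t-s)}X_t\otimes X_s\ge0,\qquad
\widehat\R_u=\int_{-\pi}^{\pi}e^{iu\omega}p^{(T)}_\omega d\omega .$$

\noindent\textbf{Assumption I}. Equation (\ref{model}) holds, where $\A$ is a self--adjoint operator on $H$ with spectrum $\sigma(\A)\subset[0,1)$. The operators $\M_\omega$ are non--negative on $\Ht$, with $\sup_\omega\|\M_\omega\|_1<\infty$. As $\omega\downarrow0$, $\|\M_\omega-\M_0\|_1\to0$, and $\M_0$ is injective.

\medskip
\noindent\textbf{Assumption II}. For some $\beta>0$, $\|\M_\omega-\M_0\|=O(\omega^\beta)$.

\medskip
\noindent\textbf{Assumption III}. For some $\gamma\in(0,1/2)$, and all $u\in\mathbb Z$ and $T\ge1$,
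$$\EE\|\widehat\R_u-\R_u\|\le\K\left((1+|u|)/T\right)^\gamma .$$

We say that the pair $(\A,\M)$ \emph{has constant} $K$ if $\|\M_\omega\|_1\le K$ and $\|\M_\omega-\M_0\|\le K\omega^\beta$ on $(0,\pi]$. An estimator $\widehat{\mathcal B}_T$ of an operator $\mathcal B$, computed from $X_1,\dots,X_T$, is \emph{consistent} if $\|\widehat{\mathcal B}_Th-\mathcal Bh\|\to_P0$ for every $h\in H$.

\begin{remark}
In \cite{RM19}, $\M_\omega$ is slowly varying, commutes with $\A$, and is bounded below by a positive constant. We require a limit at zero and drop the other two conditions. In infinite dimension the lower bound is incompatible with finite variance, and injectivity replaces it. Commutation with the compact injective operator $\M_0$ would force $\A$ to have pure point spectrum.
\end{remark}

\begin{remark}
Consistency in operator norm cannot be asked for in general. Take infinitely many independent Gaussian coordinates with spectral densities $2^{-k}|\omega|^{-\alpha_k}$, where each $\alpha_k\in\{l,L\}$ is chosen by a fair coin. For fixed $T$, the $\alpha_k$ are independent given the data, and their posterior probabilities are i.i.d.\ in $(0,1)$. Hence every estimator has norm error at least $(L-l)/2$ almost surely.
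\end{remark}

\begin{lemma}\label{lem1}
Under \textbf{Assumption I}, \textbf{Assumption III} holds if $X$ is Gaussian. It also holds if $X_t=\sum_j\Psi_j\eta_{t-j}$, with $\sum_j\|\Psi_j\|^2<\infty$ and i.i.d.\ zero--mean $\eta_t$ satisfying $\EE\|\eta_0\|^4<\infty$.
\end{lemma}

\begin{proof}
The bias of $\widehat\R_u$ has norm $\min(1,|u|/T)\|\R_u\|$, which satisfies the required bound. In the Gaussian case,
\begin{equation}\label{wick}
\EE[\ip{X_{t+u}}{X_{s+u}}\ip{X_t}{X_s}]-\|\R_u\|_2^2=(\tr\R_{t-s})^2+\tr(\R_{u+t-s}\R_{u+s-t}^*).
\end{equation}
Therefore
$$\EE\|\widehat\R_u-\EE\widehat\R_u\|_2^2\le\frac1T\sum_{|v|<T}\left(|\tr\R_v|^2+\|\R_{u+v}\|_2^2\right).$$
Split the integral defining $\R_v$ at $|\omega|=\delta$, and use $\|\F_\omega\|_1\le\K|\omega|^{-\|\A\|}$. By Parseval's identity, $|\tr\R_v|+\|\R_v\|_2\le\K\delta^{1-\|\A\|}+r_v$, with $\sum_vr_v^2\le\K/\delta$. The choice $\delta=T^{-1/2}$ bounds the variance by $\K(T^{\|\A\|-1}+T^{-1/2})$, uniformly in $u$.

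In the linear case, (\ref{wick}) acquires a cumulant term of modulus at most
$$4\,\EE\|\eta_0\|^4\sum_j\|\Psi_{t+u-j}\|\,\|\Psi_{t-j}\|\,\|\Psi_{s+u-j}\|\,\|\Psi_{s-j}\| .$$
Its sum over $s$ is at most $\K(\sum_j\|\Psi_j\|^2)^2$, so it adds $O(1/T)$ to the variance.
\end{proof}

\subsection{Preliminaries on spectral families}

Denote by $E_a=1_{(-\infty,a]}(\A)$ the spectral family of $\A$. If $\sigma(\A)\subset[l,L]$ and $\varphi\in C^1[l,L]$, then
\begin{equation}\label{calc}
\varphi(\A)=\varphi(L)I-\int_l^L\varphi'(a)E_a\,da .
\end{equation}
Part (i) of the next lemma is the classical theorem on bounded moments, with Phragm\'en's proof (see \cite{Mik59}).

\begin{lemma}\label{lem2}
Let $a\in\mathbb R$.
\begin{itemize}
\item[(i)] Let $\mu$ be a compactly supported complex measure on $\mathbb R$. If $|\int\omega^{-\lambda}\mu(d\lambda)|\le\K\omega^{-a}$ a.e.\ on $(0,1)$, then $\mu$ vanishes on $(a,\infty)$.
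\item[(ii)] Let $\mathcal D$ be bounded and self--adjoint, and let $\mathcal G$ be bounded and injective. If $\|\mathcal G\omega^{-\mathcal D/2}x\|^2\le\K\omega^{-a}$ a.e.\ on $(0,1)$, then $1_{(a,\infty)}(\mathcal D)x=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By continuity the bound holds on all of $(0,1)$. For $c>a$, expansion of the exponential gives
$$\left|\int\left[1-\exp(-\omega^{c-\lambda})\right]\mu(d\lambda)\right|\le\K\sum_{k\ge1}\frac{\omega^{k(c-a)}}{k!}\to0,\quad\omega\to0 .$$
If $c$ is not an atom, the integral tends to $\mu((c,\infty))$, which is therefore zero.

(ii) Apply (i), in the variable $\omega^{1/2}$, to $\mu(\Delta)=\ip{\mathcal G1_\Delta(\mathcal D)x}{g}$, for every $g$. This gives $\mathcal G1_{(a,\infty)}(\mathcal D)x=0$.
\end{proof}

\section{Identification of the long--memory operator}\label{ident}

Write $\M_0=\M_\omega+(\M_0-\M_\omega)$, and note that $\|\M_\omega y\|^2\le\|\M_\omega\|\ip{\M_\omega y}{y}$. For a pair with constant $K$, this yields
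\begin{equation}\label{basic}
\|\M_0\omega^{-\A/2}x\|^2\le2K\ip{\F_\omega x}{x}+2K^2\omega^{2\beta}\|\omega^{-\A/2}x\|^2,\quad x\in\Ht .
\end{equation}

\begin{proposition}\label{pr1}
Under \textbf{Assumptions I--II}, for every $a\in\mathbb R$,
$$\Ran E_a=\left\{x:\ \operatorname*{ess\,sup}_{0<\omega<1}\,\omega^a\ip{\F_\omega x}{x}<\infty\right\}.$$
In particular, $\A$ is determined by the covariance operators of $X$.
\end{proposition}

\begin{proof}
If $x\in\Ran E_a$, then $\ip{\F_\omega x}{x}\le K\omega^{-a}\|x\|^2$ on $(0,1)$. Conversely, let $x\ne0$ belong to the right--hand side, and let $c$ be the smallest number with $E_cx=x$. By (\ref{basic}), $\|\M_0\omega^{-\A/2}x\|^2\le\K(\omega^{-a}+\omega^{2\beta-c})$. Lemma \ref{lem2}(ii) gives $c\le\max(a,c-2\beta)$, so $c\le a$.
\end{proof}

No modulus of continuity slower than every power can replace \textbf{Assumption II}.

\begin{proposition}\label{pr2}
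Let $\vartheta:(0,1]\to(0,\infty)$ tend to zero at zero, with $\sup_\omega\omega^\varepsilon/\vartheta(\omega)<\infty$ for every $\varepsilon>0$. There is a Gaussian sequence in $L^2[0,1]$ that satisfies \textbf{Assumption I} with two different long--memory operators, and in both cases $\|\M_\omega-\M_0\|_1\le\vartheta(\omega)$ on $(0,1]$.
\end{proposition}

\begin{proof}
Let $\{e_j\}$ be the orthonormal Legendre basis, and let $e_j'(v)=\sqrt2\sin(\pi jv)$, $j\ge1$. Fix $0<a_1<a_2<\dots$ with $\sup_ja_j<1$. The operators
$$\A=\sum_ja_j\,e_j\otimes e_j,\qquad\A'=\sum_ja_j\,e'_j\otimes e'_j$$
are different. No nonzero polynomial is a finite sine sum, so $e_1,\dots,e_j,e'_1,\dots,e'_j$ are linearly independent. Hence there is $v_j\in H$ with $\ip{v_j}{e_i}=\ip{v_j}{e'_i}=\delta_{ij}$ for $i\le j$. Define
$$\F_\omega=\sum_jc_j|\omega|^{-a_j}v_j\otimes v_j,\qquad 0<c_j\le2^{-j}\|v_j\|^{-2}.$$
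Equation (\ref{model}) holds with $\M_\omega=\sum_jc_jv_{j,\omega}\otimes v_{j,\omega}$, where $v_{j,\omega}=\omega^{(\A-a_j)/2}v_j$. For $\omega\le1$, we have $\|v_{j,\omega}\|\le\|v_j\|$ and $\|v_{j,\omega}-e_j\|\le\omega^{(a_{j+1}-a_j)/2}\|v_j\|$. Thus the injective operator $\M_0=\sum_jc_je_j\otimes e_j$ satisfies
$$\|\M_\omega-\M_0\|_1\le2\sum_jc_j\|v_j\|^2\omega^{(a_{j+1}-a_j)/2}.$$
This is at most $\vartheta(\omega)$ when the $c_j$ are small enough. The same computation applies to $\A'$.
\end{proof}

\subsection{Example 1. Operator fractional integration}

Let $Y_t=\sum_{j\ge0}\Psi_j\eta_{t-j}$, with $\eta_t$ as in Lemma \ref{lem1}, $\sum_j(1+j)\|\Psi_j\|<\infty$, and injective long--run covariance operator. Let $X_t=(1-B)^{-\A/2}Y_t$, where $B$ is the backward shift (cf.\ \cite{DR20}, and Example 1 in \cite{RM19}). Then (\ref{model}) holds with
$$\M_\omega=z_\omega^{-\A/2}\F^Y_\omega\,(z_\omega^{-\A/2})^*,\qquad z_\omega=(1-e^{-i\omega})/\omega=i+O(\omega).$$
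The coefficients of $(1-B)^{-\A/2}$ have square summable norms, of order $j^{\|\A\|/2-1}$. Hence \textbf{Assumptions I--III} hold with $\beta=1$.

\subsection{Example 2. A multifractional sequence of analytic curves}\label{ex2}

Put $\tau=\ln(1/\omega)$. In finite dimension, $\K^{-1}e^{\tau\A}\le\F_\omega\le\K e^{\tau\A}$ near $\omega=0$. Operator monotonicity of the logarithm then gives $\tau^{-1}\ln(I+\F_\omega)\to\A$, so an eigenanalysis at one low frequency reveals $\A$. This can fail completely for curves.

On $L^2[0,1]$, let $\A$ be multiplication by $\alpha(v)=l+(L-l)v$, with $0\le l<L<1$. Let $\M_\omega=\M_0$ have kernel $e^{vv'}$. \textbf{Assumptions I--II} hold for every $\beta$, and yet
$$\tau^{-1}\ln(I+\F_\omega)\to0\quad\text{strongly, as }\omega\to0 .$$
Indeed, $\F_\omega=\sum_kf_k\otimes f_k/k!$, with $f_k(v)=v^ke^{\tau\alpha(v)/2}$. For fixed $\varepsilon>0$, the terms with $k>\varepsilon\tau$ have total norm $o(1)$. So, for large $\tau$, $\ln(I+\F_\omega)\le(\ln2)I+(\tau+1)\Pi$, where $\Pi$ projects onto the span of $\{f_k,\ k\le\varepsilon\tau\}$. By Remez's inequality, polynomials of degree at most $n$, $n\ge1$, satisfy $\|P\|_{L^2[0,1]}\le C_\delta^n\|P\|_{L^2[1-\delta,1]}$. Hence $\|\Pi h\|\le C_\delta^{\varepsilon\tau}e^{-\tau(L-l)\delta/2}\|h\|$ for $h$ supported in $[0,1-2\delta]$. This tends to zero for small $\varepsilon$. Such functions $h$ are dense, and the operators $\tau^{-1}\ln(I+\F_\omega)$ are non--negative and bounded as $\tau\to\infty$. The claim follows.

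\section{Estimation of the spectral family from the integrated periodogram operator}\label{resolv}

In view of Example 2, we use all frequencies at once. For $a\in(0,1)$ and $T\ge3$, define
\begin{equation}\label{est}
\mathcal Q_{T,a}=\int_{-\pi}^{\pi}\left|\frac\omega\pi\right|^{a-1}p^{(T)}_\omega d\omega,\qquad
\widehat E_{T,a}=\left(I+\frac{\mathcal Q_{T,a}}{\ln T}\right)^{-1}.
\end{equation}
Equivalently, $\mathcal Q_{T,a}=T^{-1}\sum_{s,t}k_a(t-s)X_t\otimes X_s$, with $k_a(u)=\int_0^1v^{a-1}\cos(\pi uv)dv$. It is a non--negative operator on $H$ of rank at most $T$. The weight acts as a fractional integration of the data, a device also used in the variance--ratio tests of \cite{Nie10}; \cite{SS24}.

Since $\M_0$ has no bounded inverse in infinite dimension, the following substitute for a lower bound is needed.

\begin{lemma}\label{lem3}
Under \textbf{Assumption I}, fix $a\in(0,1)$ and $\kappa,C>0$. Let $\mathcal S_T$ be the set of $x\in H$ with $\|x\|\le1$ and
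$$\int_{T^{-\kappa}}^1\omega^{a-1}\|\M_0\omega^{-\A/2}x\|^2d\omega\le C\ln T .$$
Then $\sup_{x\in\mathcal S_T}|\ip{x}{g}|\to0$ for every $g$ with $E_ag=0$.
\end{lemma}

\begin{proof}
Let $x_T\in\mathcal S_T$ converge weakly to $x$ along a subsequence. It suffices to show that $x\in\Ran E_{a+\delta}$ for every $\delta\in(0,1)$. The operator $U=e^{(\A-a)/2}$ has spectrum in $(0,2)$. The substitution $\omega=e^{-s}$ gives
\begin{equation}\label{Ubound}
\int_0^{\kappa\ln T}\|\M_0U^sx_T\|^2ds\le C\ln T .
\end{equation}

Consider the polynomial $q(y)=1-(1-(y/2)^m)^{2^{m-4}}$, with $m\ge4$. It increases from $0$ to $1$ on $[0,2]$. On the complex unit disc, $|q|\le e^{1/16}-1<1/15$. Since $1-q(e^{\delta/2})\le\exp(-e^{m\delta/2}/16)$, we can fix $m$ with $q(e^{\delta/2})>1/2$. Let $N$ be the degree of $q$, and amplify $q$ by the usual majority polynomial:
$$P_n(y)=\sum_{j>n/2}\binom njq(y)^j(1-q(y))^{n-j}=\sum_{k=0}^{Nn}c_{n,k}y^k .$$
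On the unit disc, $|P_n|\le2^n(16/225)^{n/2}=(8/15)^n$. Hence $\sum_k|c_{n,k}|^2\le(8/15)^{2n}$. On $[0,2]$, $P_n$ is a binomial probability. It converges pointwise and boundedly to a function $P_\infty$ that equals one on $[e^{\delta/2},2]$.

Put $W=\int_0^1U^sds$, which is invertible, and $n=\lfloor(\kappa\ln T-1)/N\rfloor$. By the Cauchy--Schwarz inequality and (\ref{Ubound}),
\begin{align*}
\|\M_0WP_n(U)x_T\|&\le\sum_{k=0}^{Nn}|c_{n,k}|\int_k^{k+1}\|\M_0U^sx_T\|\,ds\\
&\le(8/15)^n(C\ln T)^{1/2}\to0 .
\end{align*}
The self--adjoint operators $P_n(U)$ converge strongly to $P_\infty(U)$, so $P_n(U)x_T\to P_\infty(U)x$ weakly. Thus $\M_0WP_\infty(U)x=0$. By injectivity, $P_\infty(U)x=0$, and hence $x\in\Ran E_{a+\delta}$.
\end{proof}

Let $L_e$ be the maximum of the essential spectrum of $\A$, with $L_e=-\infty$ if $\dim H<\infty$.

\begin{theorem}\label{th1}
Under \textbf{Assumptions I--III}, let $a\in(0,1)$ satisfy $a>L_e-2\beta$, and suppose that $a$ is not an eigenvalue of $\A$. Then
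$$\EE\|\widehat E_{T,a}h-E_ah\|\to0,\quad T\to\infty,\quad\forall h\in H .$$
If $a>L_e$, \textbf{Assumption II} is not needed, and $\EE\|\widehat E_{T,a}-E_a\|\to0$.
\end{theorem}

\begin{proof}
Write $\mathcal Q$ and $\widehat E$ for the operators in (\ref{est}). Put $\beta=0$ if \textbf{Assumption II} is not imposed, so that (\ref{basic}) still holds. We treat separately the two terms of
$$\widehat E-E_a=\widehat E(I-E_a)-(I-\widehat E)E_a .$$

Let $0\le b<a$, and let $f_b(\omega)=\tr(E_b\F_\omega E_b)\le\K|\omega|^{-b}$. The mean of $\tr(E_bp^{(T)}_\omega E_b)$ is the convolution of $f_b$ with the Fej\'er kernel of unit mass. Choose $r$ with $b<1/r<a$. Then $f_b\in L^r$, and $|\omega|^{a-1}$ belongs to the dual space. H\"older's and Young's inequalities give $\sup_T\EE\tr(E_b\mathcal QE_b)<\infty$. Since $(I-\widehat E)^2\le I-\widehat E\le\mathcal Q/\ln T$,
\begin{equation}\label{low}
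\EE\|(I-\widehat E)E_b\|^2\le\K/\ln T .
\end{equation}
As $a$ is not an eigenvalue, $E_b\to E_a$ strongly when $b\uparrow a$. Hence $\EE\|(I-\widehat E)E_ah\|\to0$.

For the other term, fix $c>L_e$ with $c-2\beta<a$. The projection $I-E_c$ has finite rank, and $\M_0$ is injective. So, for small $\omega$, $\|z\|\le\K\|\M_\omega^{1/2}z\|$ for all $z\in\Ran(I-E_c)$. Apply this to $z=(I-E_c)\omega^{-\A/2}x$, and use $\|E_c\omega^{-\A/2}x\|\le\omega^{-c/2}\|x\|$. We obtain
$$\|\omega^{-\A/2}x\|^2\le\K\left(\ip{\F_\omega x}{x}+\omega^{-c}\|x\|^2\right).$$
After enlarging $\K$, this holds on all of $(0,1]$. From (\ref{basic}),
\begin{equation}\label{basic2}
\|\M_0\omega^{-\A/2}x\|^2\le\K\left(\ip{\F_\omega x}{x}+\omega^{2\beta-c}\|x\|^2\right),\quad0<\omega\le1 .
\end{equation}

Let $\kappa=\gamma/3$ and $w_T(\omega)=(\max(|\omega|,T^{-\kappa})/\pi)^{a-1}\le|\omega/\pi|^{a-1}$. The periodic function $w_T$ has supremum and Lipschitz constant $O(T^{2\kappa})$. Since $\gamma<1/2$, the Cauchy--Schwarz inequality and Parseval's identity show that its Fourier coefficients satisfy $\sum_u(1+|u|)^\gamma|\widehat w_T(u)|\le\K T^{2\kappa}$. By \textbf{Assumption III},
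\begin{equation}\label{dev}
\EE\left\|\int_{-\pi}^{\pi}w_T(\omega)\left[p^{(T)}_\omega-\F_\omega\right]d\omega\right\|\le\K T^{2\kappa-\gamma}\to0 .
\end{equation}

If $x=\widehat Eh$ with $\|h\|\le1$, then $\|x\|\le1$ and $\ip{\mathcal Qx}{x}\le\ln T$. On the event that the norm in (\ref{dev}) is at most one, it follows that
$$\int_{T^{-\kappa}}^1\omega^{a-1}\ip{\F_\omega x}{x}\,d\omega\le\ln T+1 .$$
By (\ref{basic2}) and $a+2\beta-c>0$, all these vectors $x$ belong to $\mathcal S_T$, for a nonrandom $C$. If $E_ag=0$, Lemma \ref{lem3} gives
$$\|\widehat Eg\|=\sup_{\|h\|\le1}|\ip{\widehat Eh}{g}|\to_P0 .$$
By boundedness the convergence also holds in mean. This proves the first assertion.

If $a>L_e$, then $a\notin\sigma(\A)$, so $E_a=E_b$ for some $b\in[0,a)$. Moreover, $I-E_a$ has finite rank. Both terms then converge in operator norm.
\end{proof}

\begin{remark}\label{plug}
Let $\sigma(\A)\subset[l,L]$, and let $\varphi\in C^1[l,L]$ be constant on $[l,L-2\beta]$. There are at most countably many eigenvalues. By dominated convergence, replacing $E_a$ by $\widehat E_{T,a}$ in (\ref{calc}) gives a consistent estimator of $\varphi(\A)$. Likewise,
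$$\int_0^1\mathcal Q_{T,a}\left((\ln T)I+\mathcal Q_{T,a}\right)^{-1}da$$
is consistent for $\A$ itself whenever $\beta\ge1/2$. This covers Example 1 and the Gaussian sequence with the spectral density of Example 2. For compact $\A$, and in particular in finite dimension, this estimator is consistent in operator norm without \textbf{Assumption II}.
\end{remark}

\section{The smoothness threshold for consistent estimation}\label{thresh}

In this section $\dim H=\infty$. For an interval $\Lambda\subset[0,1)$ and $\beta>0$, let $\mathcal P(\Lambda,\beta)$ be the set of laws satisfying \textbf{Assumptions I--III} with exponent $\beta$ and $\sigma(\A)\subset\Lambda$. By Proposition \ref{pr1}, $\A$ is a well--defined parameter on this set.

\subsection{Consistent estimation above the threshold}

We first examine what convergence of covariance operators implies. The index $n$ marks the objects attached to a pair $(\A_n,\M^n)$.

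\begin{lemma}\label{lem4}
Suppose that $\|\R^n_u-\R_u\|\to0$ for every $u$, and that $x_n\to x$ weakly in $\Ht$. Let $f_n\to f$ pointwise on $(0,1)$, and boundedly on compact subsets. If $\ip{\F^n_\omega x_n}{x_n}\le f_n(\omega)$, then $\ip{\F_\omega x}{x}\le f(\omega)$ a.e.\ on $(0,1)$. The same holds with both inequalities reversed.
\end{lemma}

\begin{proof}
We have $\int w\F^n_\omega d\omega\to\int w\F_\omega d\omega$ in norm for trigonometric polynomials $w$. This extends to real continuous periodic $w$, since $\|\int w\F^n_\omega d\omega\|\le\|w\|_\infty\|\R^n_0\|$. The limit operator is compact, so $\int w\ip{\F^n_\omega x_n}{x_n}d\omega\to\int w\ip{\F_\omega x}{x}d\omega$. Now take arbitrary $w\ge0$ with compact support in $(0,1)$.
\end{proof}

\begin{proposition}\label{pr3}
Let $L-l<3\beta$. Let $(\A,\M)$ and $(\A_n,\M^n)$, $n\ge1$, satisfy \textbf{Assumptions I--II} with exponent $\beta$, a common constant $K$, and spectra in $[l,L]$. If $\|\R^n_u-\R_u\|\to0$ for every $u$, then
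$$\left\|\M^n_0\left[\varphi(\A_n)-\varphi(\A)\right]h\right\|\to0$$
for every Lipschitz function $\varphi:\mathbb R\to\mathbb R$ and every $h\in H$.
\end{proposition}

\begin{proof}
Let $g_n$ be unit vectors in $\Ht$, and put $y_n=\M^n_0g_n$. By separability of $C[l,L]$, every subsequence has a further subsequence along which the weak limit
$$\Theta(\psi)=\lim_n\psi(\A_n)y_n$$
exists for all continuous $\psi$. The map $\Theta$ is linear, and $\|\Theta(\psi)\|\le K\sup_{[l,L]}|\psi|$. It suffices to prove that
\begin{equation}\label{goal}
\Theta(\varphi)=\varphi(\A)\Theta(1).
\end{equation}
Indeed, (\ref{goal}) gives $\ip{g_n}{\M^n_0[\varphi(\A_n)-\varphi(\A)]h}\to0$, and the $g_n$ are arbitrary.

We claim that, if $\psi\in C(\mathbb R)$ vanishes outside $[r,s]$ and $s-r<3\beta-(L-l)$, then
\begin{equation}\label{local}
\Theta(\psi)\in\Ran1_{[r,s]}(\A).
\end{equation}
Put $x_n=\psi(\A_n)y_n$ and $x=\Theta(\psi)$. Since $\ip{\F^n_\omega x_n}{x_n}\le\K\omega^{-s}$ on $(0,1)$, Lemma \ref{lem4} and Proposition \ref{pr1} give $x\in\Ran E_s$. It remains to exclude spectrum below $r$. The restriction on $s-r$ ensures that $r>L-2\beta$ or $s<l+\beta$.

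\medskip
\emph{Case $r>L-2\beta$.} Let $z\in\Ran E_r$. There is a complex measure $\mu$ on $[l,L]$ with $\ip{\Theta(f)}{z}=\int f\,d\mu$ for all continuous $f$. From (\ref{basic}),
$$|\ip{\omega^{-\A_n/2}y_n}{z}|^2\le\|\M^n_0\omega^{-\A_n/2}z\|^2\le\K\left(\ip{\F^n_\omega z}{z}+\omega^{2\beta-L}\right).$$
This is a lower bound for $\ip{\F^n_\omega z}{z}$. By Lemma \ref{lem4}, a.e.\ on $(0,1)$,
$$\left|\int\omega^{-\lambda/2}\mu(d\lambda)\right|^2\le\K\left(\ip{\F_\omega z}{z}+\omega^{2\beta-L}\right)\le\K\omega^{-r}.$$
By Lemma \ref{lem2}(i), $\mu$ vanishes on $(r,\infty)$. As $\psi$ vanishes on $(-\infty,r]$, we get $\ip{x}{z}=0$. Thus (\ref{local}) holds.

\medskip
\emph{Case $s<l+\beta$.} Write $\M_0=\sum_jm_j\phi_j\otimes\phi_j$, with orthonormal $\phi_j$. The measure $\mu_j(\Delta)=\ip{1_\Delta(\A)x}{\phi_j}$ has total variation at most $\|x\|$. Let $\nu$ be the image of $\sum_jm_j\,\mu_j\times\overline{\mu_j}$ under $(\lambda,\lambda')\mapsto(\lambda+\lambda')/2$. Then $\nu$ is carried by $[l,s]$, has total variation at most $K\|x\|^2$, and satisfies
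\begin{equation}\label{nu}
\|\M_0^{1/2}\omega^{-\A/2}x\|^2=\int\omega^{-\lambda}\nu(d\lambda)\quad\text{for all }\omega>0 .
\end{equation}
By \textbf{Assumption II} and $x\in\Ran E_s$,
$$\left|\ip{\F_\omega x}{x}-\int\omega^{-\lambda}\nu(d\lambda)\right|\le\K\omega^{\beta-s},\quad0<\omega<1 .$$
The same construction for $(\A_n,\M^n,x_n)$ gives measures $\nu_n$ carried by $[r,s]$, satisfying the same bounds uniformly in $n$. Let $\nu_\infty$ be a weak--star limit point of $\{\nu_n\}$. Lemma \ref{lem4} yields
$$\left|\int\omega^{-\lambda}(\nu-\nu_\infty)(d\lambda)\right|\le\K\omega^{\beta-s}\quad\text{a.e.\ on }(0,1).$$
Both measures are carried by $[l,s]$, and $s-\beta<l$. Hence $\nu=\nu_\infty$ by Lemma \ref{lem2}(i), and so $\nu$ is carried by $[r,s]$. Now use (\ref{nu}) at $1/\omega$:
$$\|\M_0^{1/2}\omega^{\A/2}x\|^2\le\K\omega^r,\quad0<\omega<1 .$$
Lemma \ref{lem2}(ii), with $\mathcal D=-\A$ and $a=-r$, gives $1_{(-\infty,r)}(\A)x=0$. Again (\ref{local}) holds.

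\medskip
Finally, let $0<2\varepsilon<3\beta-(L-l)$, and consider the partition of unity $\psi_i(\lambda)=(1-|\lambda/\varepsilon-i|)_+$, $i\in\mathbb Z$. Then $\Theta(\varphi)-\varphi(\A)\Theta(1)=\sum_iz_i$, where
$$z_i=\Theta\big((\varphi-\varphi(i\varepsilon))\psi_i\big)-\big(\varphi(\A)-\varphi(i\varepsilon)I\big)\Theta(\psi_i).$$
By (\ref{local}), $\|z_i\|\le\K\varepsilon$, and $z_i\perp z_j$ for $|i-j|\ge3$. Only $O(1/\varepsilon)$ terms are nonzero. Hence $\|\sum_iz_i\|^2\le3\sum_i\|z_i\|^2=O(\varepsilon)$, and (\ref{goal}) follows as $\varepsilon\to0$.
\end{proof}

The next estimator selects the first model in a list that fits the data, in the spirit of \cite{Cov73}; \cite{DP94}. Its accuracy level is then chosen by Lepski's comparison rule \cite{Lep90}.

\begin{theorem}\label{th2}
If any two points of $\Lambda$ are less than $3\beta$ apart, there is an estimator of $\A$ that is consistent under every law in $\mathcal P(\Lambda,\beta)$.
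\end{theorem}

\begin{proof}
Fix an orthonormal basis $\{e_i,\ i\ge1\}$ of $H$, and define
$$d(\A,\A')=\sum_{i\ge1}2^{-i}\|(\A-\A')e_i\|,\qquad\varrho(\R,\R')=\sum_{u\ge0}2^{-u}\|\R_u-\R'_u\| .$$
The metric $d$ induces strong convergence on operators between $0$ and $I$. The set of covariance sequences is separable for $\varrho$, since covariance operators are compact. By \textbf{Assumption III}, the event
\begin{equation}\label{good}
\varrho(\widehat\R,\R)<1/\ln T
\end{equation}
has probability tending to one.

Let $\Lambda_k\subset\Lambda$ be increasing compact intervals that eventually contain each compact subset of $\Lambda$. Let $\mathcal C_{j,k}$ be the set of pairs $(\A',\M')$ satisfying \textbf{Assumptions I--II} with exponent $\beta$ and constant $k$, such that $\sigma(\A')\subset\Lambda_k$ and
\begin{equation}\label{range}
\inf_{\|g\|\le k}\|e_i-\M'_0g\|<4^{-j},\quad i=1,\dots,j .
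\end{equation}
These sets increase with $k$. In each one, fix a countable list whose covariance sequences are $\varrho$--dense. Given $j$, take the smallest $k$ whose list contains a pair with $\varrho(\widehat\R,\R')<1/\ln T$. Let $\widehat\A^{(j)}_T$ be the long--memory operator of the first such pair, or zero if there is none. This selection is measurable.

Fix $j$ and the true pair $(\A,\M)$. Since $\M_0$ has dense range, this pair belongs to some $\mathcal C_{j,k_0}$. On the event (\ref{good}), the selected pair also belongs to $\mathcal C_{j,k_0}$, and satisfies $\varrho(\R',\R)<2/\ln T$.

Consider any sequence in $\mathcal C_{j,k_0}$ with $\varrho(\R^n,\R)\to0$. For $i\le j$,
$$\|(\A_n-\A)e_i\|^2=\ip{z_n}{e_i},\qquad z_n=(\A_n^2-\A^2)e_i-2(\A_n-\A)\A e_i .$$
Here $\|z_n\|\le3$, and $\M^n_0z_n\to0$ by Proposition \ref{pr3}. From (\ref{range}), $\limsup_n\|(\A_n-\A)e_i\|^2\le3\cdot4^{-j}$. Hence $\limsup_nd(\A_n,\A)\le(\sqrt3+1)2^{-j}$. We conclude that, for every $j$,
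\begin{equation}\label{level}
P\left[d(\widehat\A^{(j)}_T,\A)\le3\cdot2^{-j}\right]\to1,\quad T\to\infty .
\end{equation}

Let $J$ be the largest $j\le T$ such that $d(\widehat\A^{(i)}_T,\widehat\A^{(j)}_T)\le6\cdot2^{-i}$ for all $i\le j$. For fixed $i$, (\ref{level}) shows that, with probability tending to one, $J\ge i$ and $d(\widehat\A^{(J)}_T,\A)\le9\cdot2^{-i}$. Thus $\widehat\A^{(J)}_T$ is consistent.
\end{proof}

\subsection{Nonexistence of consistent estimators}

The next proof modifies a process infinitely often, each time imperceptibly at the current sample size. This scheme is classical (cf.\ \cite{LS60}; \cite{AN98}). The difficulty here is to keep all the modified processes, and their limit, in the same H\"older class.

\begin{theorem}\label{th3}
Let $0\le l<L<1$ and $0<3\beta\le L-l$. Let $\varphi\in C[l,L]$ be real and nonconstant on $[l,L-2\beta]$, and let $e_0\in H$ be a unit vector. No sequence of statistics $\widehat\phi_T(X_1,\dots,X_T)$ converges in probability to $\ip{\varphi(\A)e_0}{e_0}$ under every Gaussian law in $\mathcal P([l,L],\beta)$.
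\end{theorem}

\begin{proof}
Put $b=L-2\beta$, so that $b-l\ge\beta$.

\medskip
\emph{Step 1. A mixture of memories that looks like one memory.} Choose $m$ so that $\varphi$ is nonconstant on the grid $c_j=b-j(b-l)/m$, $j=0,\dots,m$. Choose a unit vector $v\in\mathbb R^{m+1}$ with positive entries such that
$$\phi^*=\sum_jv_j^2\varphi(c_j)\ne\varphi(b).$$
The polynomial $1+y^{2m}-(m+1)^{-1}\sum_{j=0}^my^{2j}$ is non--negative on $\mathbb R$. It is therefore a sum of squares of real polynomials of degree at most $m$. So $1+y^{2m}$ has a positive definite Gram matrix in the monomials $1,y,\dots,y^m$. After rescaling, we get a real positive definite matrix $G$ with $\sum_{i,j}G_{ij}v_iv_jy^{i+j}=1+y^{2m}$.

Let $D=\operatorname{diag}(c_0,\dots,c_m)$ and $S_\omega=\omega^{-D/2}G\omega^{-D/2}$. Taking $y=\omega^{(b-l)/(2m)}$, we obtain
\begin{equation}\label{mix}
\ip{S_\omega v}{v}=\omega^{-b}(1+\omega^{b-l}),\qquad\tr S_\omega\le\K\omega^{-b}.
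\end{equation}

\emph{Step 2. Two types of Gaussian laws.} Decompose $H=\mathbb Re_0\oplus V_1\oplus V_2\oplus\cdots$, with $\dim V_n=m$. Let $\Pi_0,\Pi_1,\dots$ be the corresponding orthogonal projections. Let $J_n:\mathbb R^{m+1}\to V_n$ vanish at $v$ and be isometric on $v^\perp$. Given numbers $\varepsilon_n\in[0,1]$ and functions $\chi_n\ge0$ on $(0,\pi]$ with $\sum_n\chi_n\le1$, define
\begin{align*}
C_\omega&=e_0\otimes v+\sum_{n\ge1}\chi_n(\omega)J_n,\\
\F_\omega&=C_\omega S_\omega C_\omega^*+\sum_{n\ge1}2^{-n}\left(\omega^2+\varepsilon_n\omega^{-L}\right)\Pi_n .
\end{align*}
Note that $\|C_\omega\|\le1$. Each $\F_\omega$ is real, non--negative and injective, and $\tr\F_\omega$ is integrable. Its even extension therefore defines a zero--mean stationary Gaussian law on $H^{\mathbb Z}$.

The law is of \emph{type 1} if all $\varepsilon_n>0$. Take $\A=b\Pi_0+L(I-\Pi_0)$ and $N_\omega=\omega^{\A/2}C_\omega S_\omega^{1/2}$. By (\ref{mix}),
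$$\Pi_0N_\omega N_\omega^*\Pi_0=(1+\omega^{b-l})\Pi_0,\qquad\|(I-\Pi_0)N_\omega\|_2\le\K\omega^{(L-b)/2}=\K\omega^\beta .$$
Hence $\M_\omega=\Pi_0+\sum_n2^{-n}\varepsilon_n\Pi_n+O(\omega^\beta)$ in nuclear norm. For this type, $\ip{\varphi(\A)e_0}{e_0}=\varphi(b)$.

The law is of \emph{type 2 with index $n$} if $\varepsilon_n=0$, all other $\varepsilon_k$ are positive, and $\chi_n=1$ near zero. Near zero, $C_\omega$ then equals the isometry $C=e_0\otimes v+J_n$ onto $\mathbb Re_0\oplus V_n$. Take $\A=CDC^*+L(I-CC^*)$. Then, in nuclear norm,
$$\M_\omega=CGC^*+\sum_{k\ne n}2^{-k}\varepsilon_k\Pi_k+O(\omega^2).$$
For this type, $\ip{\varphi(\A)e_0}{e_0}=\ip{\varphi(D)v}{v}=\phi^*$.

In both cases $\M_0$ is injective. By Lemma \ref{lem1}, both types belong to $\mathcal P([l,L],\beta)$.

\medskip
\emph{Step 3. Successive modifications.} Suppose that $\widehat\phi_T$ is consistent, and put $\Delta=|\phi^*-\varphi(b)|$. We construct laws $\mathbf P_k$ of type 2, with increasing indices $n_k$, such that $\chi_n=0$ and $\varepsilon_n=1/n$ for $n>n_k$. Start with $n_1=1$ and $\chi_1\equiv1$. Given $\mathbf P_k$, choose $T_k$, larger than its predecessors, with
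\begin{equation}\label{fool}
\mathbf P_k\left[|\widehat\phi_{T_k}-\phi^*|<\Delta/2\right]\ge3/4 .
\end{equation}
Let $\mathrm{TV}_k$ be the total variation distance between laws of $(X_1,\dots,X_{T_k})$. Recall that zero--mean Gaussian laws in a fixed finite dimension converge in total variation when their covariance matrices converge to a nonsingular limit. We make two changes.

First, take $n'>n_k$. The component $2^{n'/2}\Pi_{n'}X$ is independent of the others, and has spectral density $(\omega^2+\omega^{-L}/n')I_m$. Setting $\varepsilon_{n'}=0$ therefore moves the law by at most $2^{-k-1}$ in $\mathrm{TV}_k$, when $n'$ is large. Fix such an $n'$, and call it $n_{k+1}$.

Second, let $\zeta:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1]$ and to zero on $[2,\infty)$. For small $\delta>0$, set $\chi_{n'}=\zeta(\cdot/\delta)$, subtract this function from $\chi_{n_k}$, and set $\varepsilon_{n_k}=\delta$. The components with index above $n'$ are unchanged and independent of the rest. The rest of the sample is a Gaussian vector of fixed finite dimension. As $\delta\to0$, its covariance matrix converges to the one obtained after the first change. That matrix is nonsingular, because the spectral density matrix is positive definite at every $\omega\ne0$. For small $\delta$ we thus obtain a law $\mathbf P_{k+1}$ of type 2, with index $n_{k+1}$, and $\mathrm{TV}_k(\mathbf P_k,\mathbf P_{k+1})\le2^{-k}$.

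Each $(\chi_n,\varepsilon_n)$ is changed at no more than two stages, and its final $\varepsilon_n$ is positive. The final values define a law $\mathbf P_\infty$ of type 1. For fixed $k$, the laws $\mathbf P_j$, $j\ge k$, form a Cauchy sequence for $\mathrm{TV}_k$. By dominated convergence, the covariances of all finite--dimensional projections converge to those under $\mathbf P_\infty$, which identifies the limit. Hence $\mathrm{TV}_k(\mathbf P_k,\mathbf P_\infty)\le2^{1-k}$, and (\ref{fool}) gives
$$\mathbf P_\infty\left[|\widehat\phi_{T_k}-\varphi(b)|>\Delta/2\right]\ge3/4-2^{1-k}.$$
This contradicts consistency under $\mathbf P_\infty$.
\end{proof}

Theorems \ref{th2} and \ref{th3}, together with Remark \ref{plug}, answer the question in the Introduction.

\begin{corollary}\label{cor}
Let $\dim H=\infty$ and $\beta>0$.
\begin{itemize}
\item[(i)] The operator $\A$ can be consistently estimated on $\mathcal P(\Lambda,\beta)$ if and only if any two points of $\Lambda$ are less than $3\beta$ apart. For $\Lambda=[l,L]$ this means $\beta>(L-l)/3$. For $\Lambda=(0,1)$ it means $\beta\ge1/3$.
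\item[(ii)] Let $\beta\le(L-l)/3$, and let $\varphi\in C^1[l,L]$ be real. Then $\varphi(\A)$ can be consistently estimated on $\mathcal P([l,L],\beta)$ if and only if $\varphi$ is constant on $[l,L-2\beta]$.
\end{itemize}
Both statements remain true when only Gaussian laws are considered.
\end{corollary}

As in scalar consistency theory, no numerical bound on $\M_\omega$ has been assumed known. Our last result shows that this is exactly the information that is missing below the threshold.

\begin{proposition}\label{pr4}
For each $K_0>0$, there is an estimator of $\A$ that is consistent whenever \textbf{Assumptions I--III} hold for some $\beta>0$, and $\sup_\omega\|\M_\omega\|\le K_0$.
\end{proposition}

\begin{proof}
With the notation of the proof of Theorem \ref{th2}, put $\Phi(\A)=\sum_i2^{-i}\ip{\A e_i}{e_i}$. Fix a countable list of pairs from the present class whose values $(\R',\Phi(\A'))$ are dense among those of the class. Among the listed pairs with $\varrho(\widehat\R,\R')<1/\ln T$, select the first whose $\Phi$ is within $1/\ln T$ of the infimum. On the event (\ref{good}), this infimum is at most $\Phi(\A)$. It therefore suffices to prove that $\A_n\to\A$ strongly for any sequence in the class with $\varrho(\R^n,\R)\to0$ and $\limsup_n\Phi(\A_n)\le\Phi(\A)$.

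If $E_ag=0$, then $x_n=E^n_ag$ satisfies $\ip{\F^n_\omega x_n}{x_n}\le K_0\|g\|^2\omega^{-a}$ on $(0,1)$. By Lemma \ref{lem4} and Proposition \ref{pr1}, its weak limit points lie in $\Ran E_a$. Hence $\|x_n\|^2=\ip{x_n}{g}\to0$. Consequently, for $h\in H$, the last term in
$$\|(E^n_a-E_a)h\|^2=\|E_ah\|^2-\|E^n_ah\|^2+2\ip{E^n_a(I-E_a)h}{h}$$
tends to zero. Integrate over $a\in(0,1)$, and use $\A=\int_0^1(I-E_a)da$. This gives $\|(\A_n-\A)h\|^2\le\ip{(\A_n-\A)h}{h}+o(1)$. By dominated convergence,
$$\sum_i2^{-i}\|(\A_n-\A)e_i\|^2\le\Phi(\A_n)-\Phi(\A)+o(1),$$
and so the left--hand side tends to zero.
\end{proof}

\section{Final comments}\label{final}

The spectral family, which is an input in \cite{RM19}, can be learned from the data, even for continuous spectrum and without commutation. The price is a smoothness condition at zero frequency that is not needed in finite dimension. The transition in Corollary \ref{cor} is abrupt: when $\beta$ decreases to $(L-l)/3$, the whole bottom third of $[l,L]$ ceases to be resolvable, although $\A$ remains identified. By Proposition \ref{pr4}, this failure is an impossibility of adapting to the unknown size of the short--memory factor, already at the level of consistency.

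All the results concern consistency, and no rates are claimed. The estimator (\ref{est}) is explicit and needs no knowledge of $\beta$. The estimator of Theorem \ref{th2} depends on $\Lambda$ and $\beta$, and serves as an existence proof. A computationally practical estimator for $(L-l)/3<\beta<(L-l)/2$ remains to be found.

\end{document}
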